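# Lower complexity bounds for min-max problems with a low-dimensional outer variable: when outer and inner costs multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** A min-max problem with $n$ outer and $m$ inner variables can be solved by a cutting plane method that calls an inner solver at every step. Two settings are exhibited in which the resulting product of costs is unavoidable, or nearly so, even for randomized methods. In the first, the objective is smooth and strongly concave in the inner variable, with condition number $\kappa\geqslant4$, and only its maximum over this variable is assumed to be convex. The complexity is then $\Theta(n\sqrt\kappa\ln^2(1/\varepsilon))$, provided that $m\geqslant\varepsilon^{-2}$ and $\varepsilon$ is polynomially small in $n\kappa$. In the second, the objective is strongly convex in the outer variable, separable and unimodal in the inner ones, and accessible through its values and outer gradients. Then $\Omega(mn\ln^2(1/\varepsilon)/\ln m)$ calls are necessary when $\varepsilon$ is small, $\ln(1/\varepsilon)\leqslant m\leqslant\varepsilon^{-1/20}$ and $n\leqslant\ln m$. This is within a factor $O(\ln m)$ of the known upper bound.

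Bibliography: 13 titles.

**Keywords:** min-max problem, lower complexity bound, cutting plane method, inexact subgradient, unimodal function, randomized method.

## § 1. Introduction

Problems with a few Lagrange multipliers or adversarial parameters lead to min-max problems whose two groups of variables have very different sizes. We consider

$$\min_{x\in Q_x}\Bigl\{g(x):=\max_{y\in Q_y}S(x,y)\Bigr\},\qquad Q_x=[-1,1]^n,\quad Q_y\subseteq\mathbb R^m, \tag{1.1}$$

where $n$ is small in comparison with $m$.

Alkousa, Gasnikov, Gladin, Kuruzov, Pasechnyuk and Stonyakin [1] minimize $g$ by Vaidya's method and obtain each inexact subgradient from an accurate solution of the inner problem. If $S(x,\cdot)$ is smooth and strongly concave with condition number $\kappa$, this takes $O(n\sqrt\kappa\ln(n/\varepsilon)\ln(1/\varepsilon))$ gradients in $y$ ([1], Theorem 2). If $S=\sum_iS_i(x,y_i)$ and the $S_i(x,\cdot)$ are unimodal, it takes $O(mn\ln(n/\varepsilon)\ln(m/\varepsilon))$ values of $S$ ([1], § 2.2.3). Each estimate is the outer cost times the inner cost.

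For convex-concave $S$, Fomin and Gasnikov [2] recently reduced the first estimate to $O((n+\sqrt{n\kappa})\ln(1/\varepsilon))$. Their method carries partial inner solutions from one outer point to the next, and it uses convexity and concavity together.

The scheme of [1] needs only one half of this assumption at a time. Lemma 1 there uses only convexity in $x$, which is why unimodal inner problems are allowed. Lemmas 2 and 3 there use strong concavity in $y$, Lipschitz continuity of $\nabla_xS$ in $y$, and convexity of $g$, but not convexity of $S(\cdot,y)$. The last two properties differ: the maximum of $\frac12x^\top Ax+y^\top Bx-\frac12\|y\|^2$ over $y$ is convex whenever $A+B^\top B\succeq0$, even for indefinite $A$.

We ask how far the product estimates can be improved when only one half is available. Table 1 gives the answers. For a convex maximum function, all four factors in the first estimate are necessary simultaneously. For the separable class of [1] with $n\leqslant\ln m$, at most a factor $O(\ln m)$ can be saved.

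**Table 1.** Orders of the number of oracle calls, with $\ell=\ln(1/\varepsilon)$, in the parameter ranges of Theorem 1 (first two rows) and Theorem 2 (last row)

| Class | Upper bound | Lower bound |
|---|---|---|
| convex in $x$; smooth and strongly concave in $y$ | $(n+\sqrt{n\kappa})\,\ell$, [2] | $(n+\sqrt\kappa)\,\ell$, see [2]–[4] |
| $g$ convex; smooth and strongly concave in $y$ | $n\sqrt\kappa\,\ell^2$, method of [1] | $n\sqrt\kappa\,\ell^2$, Theorem 1 |
| strongly convex in $x$; separable and unimodal in $y$; $n\leqslant\ln m$ | $mn\,\ell^2$, [1] | $mn\,\ell^2/\ln m$, Theorem 2 |

The closest earlier lower bounds known to us concern a high-dimensional outer variable. An outer cost multiplied by $\sqrt\kappa$ is necessary for finding stationary points of nonconvex-strongly-concave problems [5], [6]. Bilevel problems with a convex value function were treated in [7]. These bounds contain neither the factor $n$ nor a squared logarithm. A squared logarithm caused by nested searches is known for Tarski fixed points [8].

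Several of our ingredients are borrowed. The outer function in § 2.2.1 is a version of the Nemirovsky–Yudin construction [3], with random perturbations as in [9]. The inner function is Nesterov's chain [4], with dead zones as in [10]. Hiding successive steps in random summands follows [11], and the shifted grids are a standard device [12]. The new points are the way each outer step is locked behind a fresh inner problem, and Lemma 4, which limits what the exact value of a sum reveals about its terms.

The results and constructions are stated in § 2. The proofs are in § 3, and § 4 describes the remaining gaps.

## § 2. Basic results

### 2.1. Problem classes and upper bounds

**2.1.1. The statement of the problem.** The norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive absolute constants.

**Definition 1.** A *method with $N$ calls* chooses at most $N$ points of $Q_x\times Q_y$, adaptively and possibly at random. It receives the oracle's answer at each point and returns $\widehat x\in Q_x$. It *has accuracy $\varepsilon$* on a class if, for every problem in the class, $g(\widehat x)-\min_{Q_x}g\leqslant\varepsilon$ with probability at least $1/2$.

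No linear span condition is imposed. We regard a method as defined, and as stopping after $N$ calls, for every sequence of answers.

**Assumption 1.** The set $Q_y$ is $\mathbb R^m$, the function $S$ is continuously differentiable, and the following hold for $x\in Q_x$:

a) $S(x,\cdot)$ is $1$-strongly concave, has a $\kappa$-Lipschitz gradient, and attains its maximum in the unit ball;

b) $\|\nabla_xS\|\leqslant1$, and $\nabla_xS$ is $1$-Lipschitz in $x$ and in $y$;

c) $g$ is convex.

One oracle call returns $S$, $\nabla_xS$ and $\nabla_yS$.

We call a function on $[0,1]$ *strictly unimodal* if it increases strictly up to some point, possibly an endpoint, and decreases strictly after it.

**Assumption 2.** The set $Q_y$ is $[0,1]^m$, and $S=\sum_{i=1}^mS_i(x,y_i)$ with infinitely differentiable $S_i$. Moreover:

a) $I\preceq\nabla^2_{xx}S\preceq3I$ and $\|\nabla_xS(0,y)\|\leqslant1$;

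b) every $S_i(x,\cdot)$ is $1$-Lipschitz and strictly unimodal.

One oracle call returns $S$ and $\nabla_xS$.

Assumption 2 defines a subclass of the separable problems in [1], with the same oracle.

**2.1.2. The cost of the nested scheme.** The second estimate below is stated in [1]. The first is stated there for convex-concave $S$, but the argument covers Assumption 1 (see § 3.8).

**Proposition** (see [1]). *For $\varepsilon\leqslant1/2$, the nested scheme attains accuracy $\varepsilon$ with*

$$O\Bigl(n\sqrt\kappa\,\ln\frac n\varepsilon\,\ln\frac{n\kappa}\varepsilon\Bigr)\qquad\text{and}\qquad O\Bigl(mn\ln\frac n\varepsilon\,\ln\frac m\varepsilon\Bigr)$$

*calls under Assumptions 1 and 2, respectively.*

Both constructions below use a fixed smooth function $\chi$ that is zero on $(-\infty,1]$, strictly increasing on $[1,2]$, and equal to one on $[2,\infty)$. In any Euclidean space we put $\omega(z)=1-\chi(2\|z\|^2)$. Then $\omega=1$ on a neighbourhood of $\{\|z\|\leqslant1/2\}$, and $\omega=0$ for $\|z\|\geqslant1$. Its gradient and Hessian have norms at most $C$.

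### 2.2. Smooth inner problems with a convex maximum function

**Theorem 1.** *There are absolute constants $c_0,c>0$ with the following property. Let $n\geqslant1$, $\kappa\geqslant4$, $\varepsilon\leqslant(c_0/(n\kappa))^{50}$ and $m\geqslant\varepsilon^{-2}$. Every method with accuracy $\varepsilon$ under Assumption 1 needs at least*

$$c\,n\sqrt\kappa\,\ln^2\frac1\varepsilon$$

*calls. In this range the nested scheme is therefore optimal up to a constant factor.*

**Corollary 1.** *Let $0<\rho\leqslant1$, and let the conditions of Theorem 1 hold with $\varepsilon/\rho$ in place of $\varepsilon$. Accuracy $\varepsilon$ requires $c\,n\sqrt\kappa\ln^2(\rho/\varepsilon)$ calls even if, in addition to Assumption 1, $S(x,y)+\frac\rho2\|x\|^2$ is convex in $x$ for every $y$.*

**Remark 1.** If $\rho\leqslant\varepsilon/n$, one can add $\frac\rho2\|x\|^2$ and apply [2], at a cost of $O((n+\sqrt{n\kappa})\ln(n/\varepsilon))$. If $\rho=\varepsilon^{0.99}$ and $\varepsilon$ is small enough, the full product is necessary. Thus a defect of convexity that tends to zero almost as fast as the target accuracy already removes the whole improvement.

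The hard problem divides $Q_x$ into small cells and gives each cell its own inner chain. The function $g$ becomes visible at a point only after the chain of a cell containing that point has been traversed.

In this subsection we put $\lambda=\varepsilon^{1/50}$ and

$$E=\lfloor\log_{64}(1/\lambda)\rfloor,\quad T=\bigl\lfloor\tfrac16\sqrt\kappa\ln(1/\lambda)\bigr\rfloor,\quad r=\lambda^5,\quad A=\lambda^{20},\quad\theta=\lambda^{23},\quad B=\lambda^{48}.$$

Then $n\kappa\leqslant c_0/\lambda$. For small $c_0$ we also have $40\leqslant E\leqslant1/\lambda$ and $1\leqslant T\leqslant1/\lambda$.

**2.2.1. The outer function.** For $1\leqslant e\leqslant E$ and $1\leqslant i\leqslant n$, take independent uniform signs $\sigma_{e,i}$ and independent $\tau_{e,i}$ uniform on $[0,\lambda/4]$. Set $z^0=0$, $z^e=z^{e-1}+8^{-e}\sigma_e$, and

$$\varphi_{e,i}(x)=8^{-e}\bigl(|x_i-z_i^e|-\tfrac12\,8^{-e}\bigr)+\tau_{e,i},\qquad G_0=\max_{e,i}\varphi_{e,i}.$$

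**Lemma 1.** *Suppose that a deterministic procedure makes at most $nE/40$ adaptive requests $x\in Q_x$. Each is answered by the restriction of $G_0$ to the cube $\{x':\|x'-x\|_\infty\leqslant4r\}$. Then its output $\widehat x\in Q_x$ satisfies $G_0(\widehat x)-\min_{Q_x}G_0\geqslant\lambda/2$ with probability at least $4/5$.*

Let $G(x)$ be $1$ plus the average of $G_0$ over $x+[-r,r]^n$. The function $G$ is convex, and its gradient is $(\sqrt n/r)$-Lipschitz. On $Q_x$,

$$0\leqslant G\leqslant2,\qquad\|\nabla G\|\leqslant1,\qquad|G-1-G_0|\leqslant r. \tag{2.1}$$

**2.2.2. The inner chain.** Let $\beta=(\kappa-3)/4$. Let $H$ be the even function with $H(0)=0$ and $H'(s)=\min\{A,\max\{s-2\theta,0\}\}$ for $s\geqslant0$. For $\xi\in\mathbb R^T$, with the convention $\xi_0=A$, put

$$P(\xi)=\beta\sum_{k=1}^TH(\xi_{k-1}-\xi_k)-\beta H(A). \tag{2.2}$$

Thus $P(0)=0$. For $w\in[0,1]$, let $\xi(w)$ and $V(w)$ be the minimizer and the minimum of $\|\xi\|^2+wP(\xi)$.

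**Lemma 2.** 1) *The function $P$ is convex, $\|\nabla P\|\leqslant\lambda^{18}$, and $\nabla P$ is $4\beta$-Lipschitz.*

2) *We have $\|\xi(w)\|\leqslant\lambda^{18}$, $V(0)=0$ and $|V'|\leqslant\lambda^{36}$. The derivative $V'$ is $\lambda^{36}$-Lipschitz.*

3) *The last coordinate of $\xi(1)$ exceeds $2\theta$.*

**2.2.3. The hard problem.** For $j=0,\dots,n$, the $j$th grid consists of the *cells*

$$r\Bigl(v+\frac j{n+1}\mathbf 1+[0,1)^n\Bigr),\qquad v\in\mathbb Z^n.$$

Put $h=r/(2n+2)$. A coordinate of $x$ can be at distance less than $h$ from the division points of at most one grid. Hence $x$ lies at distance at least $h$ from the boundary of one of its $n+1$ cells.

For a cell $K=\prod_i[\alpha_i,\alpha_i+r)$, define

$$b_{K,s}(x)=\prod_{i=1}^n\chi\Bigl(\frac{x_i-\alpha_i}s\Bigr)\chi\Bigl(\frac{\alpha_i+r-x_i}s\Bigr),\qquad w_K=b_{K,h/4},\qquad u_K=\frac{b_{K,h/2}}{\sum_{K'}b_{K',h/2}}.$$

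The denominator is at least $1$. Both $w_K$ and $u_K$ are supported in the interior of $K$. Moreover, $\sum_Ku_K=1$, and $w_K=1$ wherever $u_K>0$. By the product and quotient rules, their derivatives of order $k=1,2$ have norms at most

$$C(n^{5/2}/r)^k\leqslant\lambda^{-8k}. \tag{2.3}$$

Among the coordinates of $y$, choose disjoint blocks $I_{j,k}$ of size $\lceil1/\varepsilon\rceil$, where $0\leqslant j\leqslant n$ and $1\leqslant k\leqslant T$. This is possible because $m\geqslant\varepsilon^{-2}$. For each cell $K$ of grid $j$ and each $k$, independently choose a uniform index $\pi(K,k)\in I_{j,k}$. Write $y_{K,k}=y_{\pi(K,k)}$ and $y_K=(y_{K,k})_{k=1}^T$. Set

$$S(x,y)=-\|y\|^2+\sum_K\Bigl[V(w_K(x))-\omega(y)w_K(x)P(y_K)+B\,\omega(y)u_K(x)G(x)\chi\Bigl(\frac{y_{K,T}}\theta\Bigr)\Bigr]. \tag{2.4}$$

**Lemma 3.** *Every function (2.4) satisfies Assumption 1, with $1/2$ in place of each constant in part b). Its maximum function is $g=BG$.*

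### 2.3. Separable problems with unimodal components

**Theorem 2.** *There are absolute constants $\varepsilon_0,c>0$ with the following property. Let $n\geqslant1$, $\varepsilon\leqslant\varepsilon_0$ and $\ln(1/\varepsilon)\leqslant m\leqslant\varepsilon^{-1/20}$. Every method with accuracy $\varepsilon$ under Assumption 2 needs at least*

$$c\,m\,\min\Bigl\{1,\frac n{\ln m}\Bigr\}\,\ln^2\frac1\varepsilon$$

*calls.*

In particular, if $n$ is fixed and $m$ is a fixed power of $\ln(1/\varepsilon)$ in this range, the estimate of [1] can be improved by at most a factor $O(\ln\ln(1/\varepsilon))$.

**2.3.1. Exact sums and comparisons.** A single exact value of a sum may encode a great deal about all its terms. The next lemma prevents this by spreading the terms over many orders of magnitude.

**Lemma 4.** *For all positive integers $d,q$ and every $\delta>0$ there is $L>0$ with the following property. Let $\sigma\in\{\pm1\}^d$ and $\zeta_j=\sigma_je^{-U_j}$, where the $U_j$ are independent and uniform on $[0,L]$. Consider a procedure that adaptively asks for the values of $q$ linear functionals of $\zeta$. Its answers can be simulated by a randomized procedure that reads at most $q$ signs $\sigma_j$. For every $\sigma$, the error in total variation is at most $\delta$.*

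**2.3.2. The hard problem.** The notation here is independent of § 2.2. For a small absolute constant $\gamma\leqslant1/4$, put

$$M=\lfloor\varepsilon^{-1/4}\rfloor,\qquad s=\frac\gamma2m^{-3/n},\qquad\rho_t=\frac{s^{t-1}}M,\qquad T=\Bigl\lfloor\frac{\ln M}{\ln(1/s)}\Bigr\rfloor,$$

$$k_0=\lfloor\log_2\sqrt M\rfloor,\qquad N_0=\lfloor mk_0/200\rfloor.$$

For small $\varepsilon_0$ we have $1\leqslant T\leqslant m/2$, $k_0\leqslant m$, $m^2\leqslant\sqrt M$ and $\rho_{T+1}\geqslant\sqrt\varepsilon$. Take $L$ from Lemma 4 with $d=mM$, $q=2N_0$ and $\delta=1/100$.

For $t=1,\dots,T$, the *data of level $t$* are:

- an index $i_t$, uniform among the indices in $\{1,\dots,m\}$ not used before;
- a vector $v_t$, uniform in the unit ball of $\mathbb R^n$;
- integers $p_{i,t}$, uniform on $\{1,\dots,M\}$, for $i\leqslant m$;
- numbers $U_{i,t,j}$, uniform on $[0,L]$, for $i\leqslant m$ and $j\leqslant M$.

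Apart from the distinctness of the $i_t$, all choices are independent.

Let $z^1=0$ and $z^{t+1}=z^t+\gamma\rho_tv_t$. Let $D_t$ be the closed ball with centre $z^t$ and radius $2\rho_t$. Since $\gamma+2s\leqslant1/2$,

$$D_{t+1}\subseteq\{x:\|x-z^t\|\leqslant\rho_t/2\}. \tag{2.5}$$

Define

$$R_t(x)=2\gamma\rho_t\bigl(\rho_t-\langle v_t,x-z^t\rangle\bigr)\,\omega\Bigl(\frac{x-z^t}{\rho_t}\Bigr)\geqslant0,\qquad h_t(x)=\sum_{k=1}^t\omega\Bigl(\frac{x-z^k}{2\rho_k}\Bigr).$$

The term $R_t$ moves the minimizer from $z^t$ to $z^{t+1}$. It will be visible only near the peak of component $i_t$. To conceal this component, every unused component receives a new peak at each level.

Put $\zeta_{i,t,j}=e^{-U_{i,t,j}}$ for $j\leqslant p_{i,t}$, and $\zeta_{i,t,j}=-e^{-U_{i,t,j}}$ otherwise. Set

$$\psi_{i,0}(u)=u,\qquad\psi_{i,t}(u)=\sum_{j=1}^M\zeta_{i,t,j}\,\chi(Mu-j+2).$$

For $t\geqslant1$, the function $\psi_{i,t}$ is strictly unimodal with peak $p_{i,t}/M$.

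Fix a smooth function $a\geqslant0$ that is positive exactly on $(-2/3,2/3)$. Fix also a smooth function $b$ with values in $[1/M,1]$ such that $b(0)=1$ and $b(h)=1/M$ for $|h|\geqslant1/3$. For $0\leqslant h\leqslant T$, let

$$\Psi_i(h,u)=\sum_{t=0}^Ta(h-t)\,\psi_{i,t}\bigl(b(h-t)u\bigr).$$

Finally, for a small $\eta>0$, put

$$S_i(x,u)=\frac{\|x\|^2}m+\begin{cases}\eta\,\Psi_i(h_t(x),u)+R_t(x)\,\omega(Mu-p_{i,t}),&i=i_t,\\[2pt] \eta\,\Psi_i(h_T(x),u),&i\notin\{i_1,\dots,i_T\}.\end{cases} \tag{2.6}$$

**Lemma 5.** *One can choose $\gamma$ and $\eta$, independently of the random data, so that (2.6) satisfies Assumption 2. Moreover, $g(x)-\min_{Q_x}g>\varepsilon$ for all $x\in Q_x\setminus D_{T+1}$.*

## § 3. Proofs and used results

### 3.1. Proof of Lemma 1

Count the output as one more request, so that there are at most $nE/20$ requests. Call the $\varphi_{e,i}$ *pieces*. The *leading* piece at $x$ is the lexicographically first one that attains $G_0(x)$. Consider a modified run in which each answer is the maximum of the pieces that were leading at the current or an earlier request.

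*Comparison with the true run.* Fix a piece $\varphi_{e,i}$ and all random variables except $\tau_{e,i}$. Until this piece first leads, the modified run agrees with the modified run for the family without this piece. The latter run does not depend on $\tau_{e,i}$. At any one of its requests, the probability that $\varphi_{e,i}$ lies between $0$ and $8r$ below the maximum of the other pieces is at most $32r/\lambda$.

Summing over pieces and requests gives at most

$$\frac{(nE)^2}{20}\cdot32\lambda^4\leqslant2c_0^2\leqslant\frac1{10}.$$

Outside this event, at every request each piece that has not yet led is more than $8r$ below the leading one. Pieces are $1$-Lipschitz in $\|\cdot\|_\infty$, so such a piece stays below the leading one on the whole requested cube. The modified and true runs then coincide.

*Analysis of the modified run.* Fix all the $\tau_{e,i}$. Call $\sigma_{e,i}$ *wrong* for $x$ if it differs from the sign of $x_i-z_i^{e-1}$, where zero has sign $+1$. Put $d_{e,i}=|x_i-z_i^{e-1}|+8^{-e}$. Then $|x_i-z_i^e|\leqslant d_{e,i}$, with equality for a wrong sign.

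For each request, inspect the levels $e=1,2,\dots$ in turn. Within a level, inspect the signs in decreasing order of $8^{-e}d_{e,i}+\tau_{e,i}$, taking smaller indices first in case of a tie. Stop at the first wrong sign.

Suppose that the inspection stops at $(e,i)$. By the chosen order, none of the remaining pieces of level $e$ is leading. Put $D=\|x-z^e\|_\infty\geqslant8^{-e}$. The maximum over level $e$ is at least $8^{-e}D/2$. Since $\lambda\leqslant64^{-e}\leqslant8^{-e}D$, every deeper piece is at most

$$8^{-e-1}\Bigl(D+\frac{8^{-e}}7\Bigr)+\frac\lambda4\leqslant\Bigl(\frac17+\frac14\Bigr)8^{-e}D<\frac{8^{-e}D}2.$$

Thus the inspected signs determine the leading piece, and $G_0(x)\geqslant\lambda/2$. If the inspection does not stop, all signs are known, and they again determine the answer.

A sign inspected for the first time is wrong with conditional probability $1/2$. Each request therefore inspects at most two new signs in expectation. By Markov's inequality, all $nE$ signs are inspected during the run with probability at most $1/10$. Otherwise the inspection for $\widehat x$ stops at a wrong sign, and $G_0(\widehat x)\geqslant\lambda/2$.

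Finally, $z^E\in Q_x$, and every piece satisfies $\varphi_{e,i}(z^E)\leqslant64^{-e}(\frac17-\frac12)+\frac\lambda4<0$. Hence $\min_{Q_x}G_0<0$. ∎

### 3.2. Proof of Lemma 2

The function $H$ is convex, $|H'|\leqslant A$, and $H'$ is $1$-Lipschitz. The difference operator in (2.2) has norm at most $2$. Hence $\nabla P$ is $4\beta$-Lipschitz and $\|\nabla P\|\leqslant2\beta A\sqrt T\leqslant\lambda^{18}$.

The optimality condition is $2\xi(w)=-w\nabla P(\xi(w))$, so $\|\xi(w)\|\leqslant\lambda^{18}$. Strong convexity gives $\|\xi(w)-\xi(w')\|\leqslant\lambda^{18}|w-w'|$. By Danskin's theorem $V'(w)=P(\xi(w))$. Together with $P(0)=0$, this proves part 2).

For part 3), first replace $H(s)$ by $s^2/2$. The minimizer for $w=1$ is then

$$\xi_k^\circ=A\,\frac{\cosh\alpha(T+\frac12-k)}{\cosh\alpha(T+\frac12)},\qquad\cosh\alpha=1+\frac1\beta.$$

Since $\beta\geqslant\kappa/16$, we have $\alpha\leqslant\sqrt{2/\beta}\leqslant6/\sqrt\kappa$. Therefore $\xi_T^\circ\geqslant Ae^{-\alpha T}\geqslant A\lambda$.

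All differences $\xi^\circ_{k-1}-\xi_k^\circ$ lie in $[0,A]$, where $|H'(s)-s|\leqslant2\theta$. The gradient of $\|\xi\|^2+P(\xi)$ at $\xi^\circ$ thus has norm at most $4\beta\theta\sqrt T$. By strong convexity,

$$\|\xi(1)-\xi^\circ\|\leqslant2\beta\theta\sqrt T\leqslant A\lambda/2.$$

It follows that $\xi_T(1)\geqslant\lambda^{21}/2>2\theta$. ∎

### 3.3. Proof of Lemma 3

The gradient of $S$ is locally Lipschitz, so it suffices to bound second derivatives almost everywhere. At each $x$, at most $n+1$ cells contribute to (2.4). On the support of $\omega$ we have $|P(y_K)|\leqslant\lambda^{18}$.

We use (2.1), (2.3) and Lemma 2. The three sums in (2.4) contribute to each of $\nabla_xS$, $\nabla^2_{xx}S$ and $\nabla^2_{xy}S$ at most

$$Cn\lambda^{36-16},\qquad Cn\lambda^{18-16},\qquad CnB\theta^{-2}=Cn\lambda^2$$

in norm, respectively. The total is at most $C\lambda\leqslant1/2$, which proves part b) of Assumption 1. In the same way,

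$$-\nabla^2_{yy}S=2I+\omega(y)\sum_Kw_K(x)\nabla^2_{yy}[P(y_K)]+Z,\qquad\|Z\|\leqslant Cn(\lambda^{18}+\lambda^2)\leqslant1.$$

Cells containing $x$ belong to different grids and hence use disjoint coordinates of $y$. The middle term therefore lies between $0$ and $4\beta I$. Consequently $I\preceq-\nabla^2_{yy}S\preceq\kappa I$.

Define $y(x)$ by $y_K=\xi(w_K(x))$ for each cell $K\ni x$, with all other coordinates zero. Its norm is less than $1/2$, so $\omega=1$ near it. If $u_K(x)>0$, then $w_K(x)=1$, and part 3) of Lemma 2 gives $\chi(y_{K,T}/\theta)=1$ near $y(x)$.

It follows that $\nabla_yS(x,y(x))=0$, so $y(x)$ is the maximizer. At this point the terms $V(w_K(x))$ cancel the quadratic and chain terms. What remains is $BG(x)\sum_Ku_K(x)=BG(x)$. ∎

### 3.4. Proofs of Theorem 1 and Corollary 1

Let $N\leqslant TnE/40$; in particular, $N\leqslant\lambda^{-3}$. We show that every deterministic method with $N$ calls fails on the random problem (2.4) with probability greater than $1/2$. Averaging over the seed of a randomized method then gives a fixed problem on which that method fails with probability greater than $1/2$. This suffices, because $TnE\geqslant c\,n\sqrt\kappa\ln^2(1/\varepsilon)$.

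*A call advances only the chains of its own cells, by one step each.* For a query $(x,y)$ and a cell $K\ni x$, let $k_K$ be the number of earlier queries whose outer point lies in $K$. Consider a modified oracle that makes two deletions in (2.4) for each such cell:

- it deletes the summands of $P(y_K)$ with index $k\geqslant k_K+2$;
- it deletes the term containing $G$ if $k_K<T$.

The modified answer uses $\pi(K,k)$ only for $k\leqslant k_K+1$. Hence, when a query is chosen in the modified run, the indices $\pi(K,k)$ with $k>k_K$ are still uniform and independent of the past.

Call the query *lucky* if $\|y\|<1$ and $|y_{K,k}|\geqslant\theta$ for some $K\ni x$ and $k>k_K$. A vector in the unit ball has at most $\theta^{-2}$ coordinates of modulus at least $\theta$. The blocks involved are disjoint and have size at least $1/\varepsilon$. The probability that some query is lucky is therefore at most $N\theta^{-2}\varepsilon\leqslant\lambda$.

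At a query that is not lucky, the deleted terms vanish together with their gradients. For $\|y\|\geqslant1$ this is due to the factor $\omega$. For $\|y\|<1$ it follows because $H=0$ on $[-2\theta,2\theta]$ and $\chi=0$ on $(-\infty,1]$. Thus the modified and true runs coincide with probability at least $1-\lambda$.

*Each new neighbourhood of $G$ costs $T$ calls.* Fix $\pi$ and consider the modified run. It needs $G$ and $\nabla G$ at $x$ only if a cell containing $x$ has already received $T$ queries.

Keep a list of points, initially empty. Whenever $G$ is needed at a point $x$ whose $\ell_\infty$-distance from every listed point exceeds $2r$, add $x$ to the list and make the request of Lemma 1 at $x$. Every point where $G$ is needed is then within $2r$ of a listed point. Since $G$ is obtained by averaging over a cube of half-side $r$, these requests supply everything needed about $G$.

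Each listed point lies in a cell that has received at least $T$ queries. These cells are pairwise disjoint, since they have side $r$ and the listed points are more than $2r$ apart. The list therefore has at most $N/T\leqslant nE/40$ points.

By Lemma 1, Lemma 3 and (2.1), with probability at least $4/5-\lambda$ the true output satisfies

$$g(\widehat x)-\min_{Q_x}g\geqslant B(\lambda/2-2r)\geqslant\lambda^{49}/4>\varepsilon.$$

This proves the lower bound. The Proposition matches it because $\ln(n\kappa/\varepsilon)=O(\ln(1/\varepsilon))$ in the stated range.

For Corollary 1, construct $S$ for accuracy $\varepsilon/\rho$ and take $\rho S(x,y/\sqrt\rho)$. This function satisfies Assumption 1 and has maximum function $\rho g$. Its gradient in $x$ is $\rho$-Lipschitz in $x$, so adding $\frac\rho2\|x\|^2$ makes it convex in $x$. Each call to its oracle is simulated by one call for $S$. ∎

### 3.5. Proof of Lemma 4

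Process the functionals by Gaussian elimination. At any time, some coordinates are *pivots*, expressed through the remaining *free* coordinates by recorded equations. After substitution, the next functional has the form $b+\sum_ja_j\zeta_j$, where the sum is over free coordinates.

If all $a_j$ vanish, answer $b$. Otherwise let $j_*$ maximize $|a_j\zeta_j|$. An *exact step* sets $z=\sum_ja_j\zeta_j$, and a *rough step* sets $z=a_{j_*}\zeta_{j_*}$. In either case we answer $b+z$, record the equation $\sum_ja_j\zeta_j=z$, and make $j_*$ a pivot.

The state consists of the record and the values of the free coordinates. Either kind of step is a function of the state. Exact steps give the true answers. Rough steps can be carried out by drawing all the $U_j$ and reading only the signs of the pivots. We use them as the simulation.

Suppose that only rough steps have been made so far, and compare the two kinds of next step. The record restricts the free coordinates only through inequalities of the form $|a_j\zeta_j|\leqslant|z|$. Given the record, the free $U_j$ are therefore independent and uniform on intervals $[u_j,L]$.

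Condition also on $j_*$ and on the other free coordinates. Then $Z=|a_{j_*}\zeta_{j_*}|$ has a decreasing density on an interval with left endpoint

$$Z_0=\max\Bigl\{|a_{j_*}|e^{-L},\ \max_{j\ne j_*}|a_j\zeta_j|\Bigr\}.$$

The exact and rough values of $z$ differ by a constant of modulus at most $dZ_0$. Shifting a decreasing density by $w$ changes it, in total variation, by the mass of the initial interval of length $|w|$. The conditional distance between the two next states is thus at most the conditional probability of $Z\leqslant(1+d)Z_0$.

Put $l=\ln(1+d)$. This event requires either $U_j\geqslant L-l$ for some $j$, or two nonzero terms $a_j\zeta_j$ whose moduli have logarithms within $l$ of each other.

With probability at least $1-d/\sqrt L$, every $U_j$ is at most $L-\sqrt L$. In that case all intervals $[u_j,L]$ have length at least $\sqrt L$. For any record with such intervals, a given pair of terms is this close with conditional probability at most $2l/\sqrt L$. The distance between the two next states is therefore at most

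$$\frac{dl}L+\frac d{\sqrt L}+\frac{d^2l}{\sqrt L}.$$

Subsequent exact steps do not increase this distance. Replacing the $q$ steps one at a time, the total error is at most $q$ times this bound. It is less than $\delta$ for large $L$. ∎

### 3.6. Proof of Lemma 5

For each $h\in[0,T]$, one or two terms of $\Psi_i(h,\cdot)$ are present. A single term is strictly unimodal. If two terms are present, both have $|h-t|>1/3$ and hence $b(h-t)=1/M$. Both are then strictly increasing, because every $\psi_{i,t}$ increases strictly on $[0,1/M]$. Thus $\Psi_i(h,\cdot)$ is always strictly unimodal.

Where $R_t(x)>0$, (2.5) gives $h_t(x)=t$. There $\Psi_{i_t}(h_t(x),\cdot)=a(0)\psi_{i_t,t}$. The additional term in (2.6) is nondecreasing before the peak of this function and nonincreasing after it. So every $S_i(x,\cdot)$ is strictly unimodal.

We have $R_t\leqslant M^{-2}$, $\|\nabla R_t\|\leqslant C\gamma\rho_t$ and $\|\nabla^2R_t\|\leqslant C\gamma$. The Hessian vanishes outside the shell $\rho_t/2<\|x-z^t\|<\rho_t$, and these shells are disjoint by (2.5). Fix $\gamma$ so that $C\gamma\leqslant1/4$.

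Since $|\zeta_{i,t,j}|\leqslant1$, we can choose $\eta$ uniformly in the data so that the sum of the $\Psi$-terms has modulus at most $\varepsilon/4$ and first and second derivatives of norm at most $1/4$. The derivative of an $R_t$-term with respect to $u$ is $O(1/M)$. All conditions of Assumption 2 follow.

Put $g_0(x)=\|x\|^2+\sum_tR_t(x)$. Then $|g-g_0|\leqslant\varepsilon/4$, and $g_0$ is $1$-strongly convex. On $D_{T+1}$ every $R_t$ is affine, and

$$\nabla g_0(x)=2x-2\gamma\sum_t\rho_tv_t=2(x-z^{T+1}).$$

So $z^{T+1}\in Q_x$ minimizes $g_0$. Outside $D_{T+1}$ we obtain $g(x)-\min_{Q_x}g\geqslant2\rho_{T+1}^2-\varepsilon/2>\varepsilon$. ∎

### 3.7. Proof of Theorem 2

As in § 3.4, it suffices to consider a deterministic method on the random problem. Treat its output as a query $(\widehat x,0)$ with number $N+1$, and continue with dummy queries.

Divide the run into stages $t=1,\dots,T$. In stage $t$, a query $(x,y)$ *hits* component $i$ if $|My_i-p_{i,t}|<1$. A stage ends normally after $N_0$ queries have been answered. It ends *early* if, before that, a query hits $i_t$ or has $x\in D_{t+1}$. Such a query is passed, still unanswered, to the next stage.

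*Answers within a stage.* Suppose that $x\notin D_{t+1}$ and that $i_t$ is not hit. For this $y$, near $x$, the terms containing $R_t,\dots,R_T$ vanish, and $h_t=h_{t+1}=\dots=h_T\leqslant t$. Hence $S(\cdot,y)$ equals a function determined by the data of levels below $t$, plus $\Phi(h_t(\cdot))$, where

$$\Phi(h)=\eta\,a(h-t)\sum_{i\notin\{i_1,\dots,i_{t-1}\}}\psi_{i,t}\bigl(b(h-t)y_i\bigr). \tag{3.1}$$

The function $h_t$ is also determined by the levels below $t$. To answer the query, we therefore need only $\Phi$ and $\Phi'$ at one known point. These are two linear functionals of the vector $(\zeta_{i,t,j})_{i,j}$.

By induction, the history at the start of stage $t$ is determined by the levels below $t$. Condition on those levels. Consider a modified stage in which all $N_0$ queries are answered by the formula just described. It agrees with the true stage until the latter ends. Its queries and the integers $p_{i,t}$ are jointly independent of $(i_t,v_t)$.

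*The probability of an early end.* The centre $z^{t+1}$ is uniform in a ball of radius $\gamma\rho_t$. So the probability that some query of the modified stage lies in $D_{t+1}$ is at most

$$N_0(2s/\gamma)^n=N_0m^{-3}\leqslant1/100.$$

By Lemma 4, the modified stage can be simulated with error $1/100$ by reading at most $2N_0$ signs of the $\zeta_{i,t,j}$. Each reading answers a comparison of the form $j\leqslant p_{i,t}$. In the simulation, at most $2N_0/k_0\leqslant m/100$ components receive more than $k_0$ comparisons.

Fix a component $i$, the other peaks, and the randomness of the simulation. The simulation is now a binary decision tree in the comparisons concerning $p_{i,t}$. It has at most $2^{k_0}$ leaves of depth at most $k_0$. Along the run leading to any one leaf, the queries can hit at most $2N_0$ values of $p_{i,t}$. The probability that component $i$ is hit and receives at most $k_0$ comparisons is therefore at most

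$$\frac{2^{k_0}\cdot2N_0}M\leqslant\frac{m^2}{100\sqrt M}\leqslant\frac1{100}.$$

Including the simulation error, the modified stage hits at most $3m/100$ components in expectation. The index $i_t$ is independent of this set and uniform among at least $m/2$ indices. It is hit with probability at most $6/100$. Each stage thus ends early with probability less than $1/10$.

*Conclusion.* By Markov's inequality, with probability at least $4/5$ at least $T/2$ stages end normally. If $N+1\leqslant N_0T/2$, the query $(\widehat x,0)$ is then answered in one of the stages. In that case $\widehat x\notin D_{T+1}$, and the method fails by Lemma 5. It remains to note that

$$N_0\geqslant c\,m\ln\frac1\varepsilon,\qquad T\geqslant c\min\Bigl\{1,\frac n{\ln m}\Bigr\}\ln\frac1\varepsilon.\qquad∎$$

### 3.8. Known results used for the upper bounds

A vector $\nu$ is a *$\delta$-subgradient* of $g$ at $x$ if $g(x')\geqslant g(x)+\langle\nu,x'-x\rangle-\delta$ for all $x'\in Q_x$.

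**Theorem 3** (see [13] and [1], Theorem 4). *Let $g$ be convex on $[-1,1]^n$ with oscillation at most $B_0$, where $B_0\geqslant2\varepsilon$. Vaidya's method uses $O(n\ln(nB_0/\varepsilon))$ $\delta$-subgradients, and one of its query points has error at most $\varepsilon+\delta$.*

If the values of $g$ are known within $\delta$, choosing the best estimated value adds at most $2\delta$ to the error. Under both assumptions we can take $B_0=O(n)$. We apply Theorem 3 with both $\varepsilon$ and $\delta$ replaced by $\varepsilon/4$.

Under Assumption 1, the fast gradient method [4] finds $\widetilde y$ with $g(x)-S(x,\widetilde y)\leqslant\varepsilon^2/(128n)$ in $O(\sqrt\kappa\ln(n\kappa/\varepsilon))$ calls. Strong concavity, part b) of the assumption and Danskin's theorem give

$$\|\nabla_xS(x,\widetilde y)-\nabla g(x)\|\leqslant\frac\varepsilon{8\sqrt n}.$$

Since $g$ is convex and $Q_x$ has diameter $2\sqrt n$, the vector $\nabla_xS(x,\widetilde y)$ is an $(\varepsilon/4)$-subgradient. This is the argument of Lemmas 2 and 3 in [1].

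Under Assumption 2, $m$ golden section searches find $\widetilde y$ with $g(x)-S(x,\widetilde y)\leqslant\varepsilon/4$ in $O(m\ln(m/\varepsilon))$ calls. Since $S(\cdot,\widetilde y)$ is a convex minorant of $g$, its gradient at $x$ is an $(\varepsilon/4)$-subgradient, as in Lemma 1 of [1]. This proves the Proposition.

## § 4. Conclusions

Suppose that the inner problem is smooth and strongly concave and only the maximum function is known to be convex. In the range of Theorem 1, no method, deterministic or randomized, improves on the nested scheme of [1] by more than a constant factor. The gain in [2] thus depends on convexity of $S(\cdot,y)$ itself, and Corollary 1 shows that a very small violation of this convexity destroys it. Theorem 1 says nothing about the optimality of [2] on the convex-concave class.

For the separable class of [1], Theorem 2 shows that the second logarithm cannot be removed. This bound is not exact. A factor of order $\ln m$ remains between it and the upper bound when $n\leqslant\ln m$, and the gap grows with $n$ beyond that range. The construction also uses very flat unimodal functions, which the class of [1] permits. It does not cover concave components or a quantitative form of unimodality. The exponents $50$ and $1/20$ were chosen for convenience.
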